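# Towards understanding how hard fuzzy c-means clustering is: NP-hardness on the line and a constant-factor approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Fuzzy c-means has been a standard clustering method for fifty years, but its basic complexity questions have stayed open. Is its objective NP-hard to minimize? Can it be approximated within a factor that does not grow with the number of clusters? We answer both questions affirmatively for every fixed rational fuzzifier $m>1$. We read the fuzzy memberships as an attention matrix and split the cost into a nearest-center term and a correction governed by the density of the centers. The first-order part of this correction can encode hard combinatorial problems. As a result, fuzzy c-means is NP-hard even for unweighted points on the real line, where k-means is solvable in polynomial time. In general dimension it has no fully polynomial approximation scheme unless P = NP. We then absorb the correction into a learnable pseudo-metric. A local search over the centers and this pseudo-metric runs in polynomial time and has an approximation ratio depending only on $m$, in every dimension and for every number of clusters.

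### Keywords

Fuzzy c-means, attention mechanism, NP-hardness, approximation algorithm, local search

## 1 Introduction

Fuzzy c-means (Dunn, 1973; Bezdek, 1981) places $K$ centers and lets each data point divide its membership among them. A parameter $m>1$, the fuzzifier, controls how soft the division is. The usual choice $m=2$ gives the K-harmonic means objective (Zhang et al., 1999), and the limit $m\to1$ gives k-means.

The complexity of k-means is well understood. It is NP-hard for two clusters (Aloise et al., 2009) and in the plane (Mahajan et al., 2012). Dynamic programming solves it on the line (Bellman, 1973), and local search approximates it within a constant factor (Kanungo et al., 2004).

However, these results do not transfer to a fixed $m>1$. With Gaussian weights, dilating the data makes the assignment hard, so hardness is inherited from k-means (Tosh and Dasgupta, 2018). Fuzzy memberships are unchanged by dilation.

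The closest earlier work is by Blömer, Brauer and Bujna (2016, 2020). They showed that optimal solutions need not be expressible by radicals, and they gave an approximation scheme for constant $K$. NP-hardness was left open. Brauer (2019) proved PLS-completeness of single-swap search for a weighted variant whose centers must be data points. When $K$ is part of the input, a good k-means solution gives the ratio $O(K^{m-1})$, and the guarantees for seeding methods also grow polynomially in $K$ (Liu et al., 2021). To our knowledge, neither NP-hardness of the original problem nor a ratio independent of $K$ was known.

Our approach comes from the study of attention by Ruan and Zhang (2024). They place fuzzy c-means and attention in one framework, in which a pseudo-metric is followed by normalized propagation. The zeroth-order effect of such a mechanism is determined by the nearest points. Its first-order effect involves the density, and the density term can be absorbed by a conformal change of metric. They also propose learning the metric directly. We do not use their theorems, but we follow these steps for the fuzzy cost. The first-order term gives hardness, and absorbing the density into a learned metric gives the algorithm.

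In Section 2, we write the fuzzy cost in attention form. In Section 3, we state its first-order expansion and the two hardness theorems. In Section 4, we present the algorithm. Section 5 concludes, and the appendices contain the proofs.

## 2 From fuzzy memberships to attention

### 2.1 The fuzzy cost

Fix a rational $m>1$ and put
$$\beta=m-1,\qquad \alpha=2/\beta,\qquad f(P)=P^{-\beta},\qquad f(\infty)=0 .$$
Unspecified constants, including those in $O(\cdot)$, depend only on $m$. Collections of centers are multisets, and $+$ and $-$ denote multiset sum and difference. Copies of a point count as different centers. We write $d$ for the distance and $B(x,R)$ for the closed ball.

**Definition 1 (Fuzzy c-means).** Given a set $X$ of $n$ points in Euclidean space and an integer $K<n$, minimize
$$\sum_{x\in X}\sum_{c\in C}u_{xc}^m\,d(x,c)^2$$
over multisets $C$ of $K$ centers and memberships $u_{xc}\ge0$ with $\sum_c u_{xc}=1$. The optimal value is $\mathrm{OPT}(K)$.

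For fixed $C$, the optimal memberships are proportional to $d(x,c)^{-\alpha}$. They form the softmax attention matrix of the pseudo-metric $\alpha\log d(x,c)$. Substituting them gives the standard reduced objective (Hathaway and Bezdek, 1995):
$$\Phi(C)=\sum_{x\in X}f\big(P_x(C)\big),\qquad P_x(C)=\sum_{c\in C}d(x,c)^{-\alpha}.$$
The cost of $x$ lies between $|C|^{-\beta}d(x,C)^2$ and $d(x,C)^2$.

### 2.2 Absorbing the density into the metric

**Definition 2 (Truncated attention mass).** For a multiset $W$ and $r\ge0$, let
$$P_x(W,r)=\sum_{w\in W}\max\{d(x,w),r\}^{-\alpha}=\alpha\int_r^\infty |W\cap B(x,R)|\,R^{-\alpha-1}\,dR. \tag{1}$$

This mass is nonincreasing in $r$, and
$$P_x(W,tr)\ge t^{-\alpha}P_x(W,r)\qquad(t\ge1). \tag{2}$$

**Definition 3 (Density-adjusted pseudo-metric).** Put $d_W(x,c)^2=f\big(P_x(W,d(x,c))\big)$.

Thus $d_W^2$ is $d^2$ divided by the $\beta$-th power of a soft count of the points of $W$ within distance $d(x,c)$ of $x$. As in Ruan and Zhang (2024), a pseudo-metric need not be symmetric. Truncation at $d(x,C)$ does not change $P_x(C)$, so
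$$\Phi(C)=\sum_{x\in X}\min_{c\in C}d_C(x,c)^2. \tag{3}$$
The fuzzy cost is therefore a k-means cost in a pseudo-metric generated by the centers themselves.

## 3 Limit properties of the fuzzy cost and hardness

### 3.1 Assumptions

Although $m$ is fixed, separating scales makes the attention nearly hard. Fix a unit vector $\mathbf e$. Let the data consist of $L$ groups of four points,
$$Z_i=\{y_i+a_i(\pm1\pm\tau_i)\mathbf e\},$$
and let $K=2L-k$ with $1\le k<L$. For a sufficiently small constant $c_0$ and a sufficiently large constant $C_0$, we assume:

- **Assumption 1:** $|y_i-y_j|\ge2\rho$ for $i\ne j$, where $0<\rho\le1$.
- **Assumption 2:** $|a_i/a-1|\le\kappa$ and $0<\tau_i\le2\sqrt\kappa$, where $\kappa\le c_0/L$.
- **Assumption 3:** $0<a\le(\kappa\rho/L)^{C_0}$.

The best cost of a group with $\ell$ centers and background mass $\mu$ is
$$e_\ell(Z,\mu)=\min_{c_1,\dots,c_\ell}\sum_{x\in Z}f\Big(\mu+\sum_{h\le \ell}|x-c_h|^{-\alpha}\Big).$$
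An *allocation* is a vector $\ell\in\{1,2\}^L$ with sum $K$. Define
$$\mu_i(\ell)=\sum_{j\ne i}\ell_j|y_i-y_j|^{-\alpha},\qquad \mathcal E(\ell)=\sum_i e_{\ell_i}\big(Z_i,\mu_i(\ell)\big).$$
Finally, put $\bar\mu=2L(\rho/2)^{-\alpha}$, $\gamma=\min(1,\alpha)/2$, and $Q_i=\sum_{x\in Z_i}|x-y_i|^{2+\alpha}$.

### 3.2 The first-order expansion

**Theorem 1 (Expansion of the optimal cost).** Under Assumptions 1–3, the following hold for $\mu,\mu'\in[0,\bar\mu]$.

1. $e_1(Z_i,\mu)=4a_i^2(1+\tau_i^2)-\beta Q_i\mu+O(a^{2+\alpha+\gamma}/L)$.
2. $e_2(Z_i,\mu)=4a_i^2\tau_i^2\,(1-O(\tau_i^\alpha))$, and $|e_2(Z_i,\mu)-e_2(Z_i,\mu')|=O\big((a\tau_i)^{2+\alpha}|\mu-\mu'|\big)$.
3. $\mathrm{OPT}(K)=\min_\ell\mathcal E(\ell)+O(a^{2+\alpha+\gamma})$.

Parts 1 and 2 remain valid for all $a_i\in[a/2,2a]$.

At zeroth order, $k$ groups receive one center and each pays about $4a^2$. The choice of these groups is almost a tie. The first-order term breaks the tie through pairwise interactions between distant groups.

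### 3.3 Hardness

**Theorem 2 (General dimension).** Deciding whether $\mathrm{OPT}(K)$ is at most a given rational number is NP-hard, even for polynomially bounded integer coordinates. For some constant $C$, approximating $\mathrm{OPT}(K)$ within a factor $1+n^{-C}$ is also NP-hard.

On the line, the distances between groups cannot be chosen freely. We use an asymmetry of attention instead: a group feels the background through $Q_i$, but creates background through the positions of its centers. These two quantities can be tuned independently.

**Theorem 3 (The real line).** Deciding whether $\mathrm{OPT}(K)$ is at most a given rational number is NP-hard for sets of distinct, unweighted rational points on the line.

## 4 From local search to metric-learning local search

Ordinary local search fails because removing a center also changes the pseudo-metric in (3).

**Example 1.** Let $m=4$, and let $X$ be a star with $K$ leaves and unit edges, with the path metric. Putting all $K$ centers at the hub costs $K^{-2}$. Moving one center to a leaf costs $(K-1)(K-1+2^{-2/3})^{-3}$. This is larger for large $K$, since $3(1-2^{-2/3})>1$. Yet one center on each leaf costs only $K^{-3}$.

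We therefore give the pseudo-metric its own parameters. Besides the real centers $M$, we keep a multiset $V$ of *virtual centers*, which enter only through the pseudo-metric. Each has a price $\lambda$:
$$G(M,V)=\sum_{x}\min_{c\in M}d_{M+V}(x,c)^2=\sum_x f\big(P_x(M+V,d(x,M))\big),$$
$$H_\lambda(M,V)=G(M,V)+\lambda|V|.$$
A *move* replaces at most one element of $M$ by a point of $X$, and inserts into $V$ or deletes from $V$ at most one point of $X$. To *halve* a multiset, repeatedly remove a closest pair and keep one of its two points. Discard a final unpaired point.

---

**Algorithm 1: Metric-learning local search**

**Require:** $X$, $K$, and a sufficiently large constant $C_*$.

For each $k\in\{1,\dots,K\}$ and each integer $0\le i\le\lceil\log_2(C_*n^{m+1})\rceil$:

1. Choose $k$ centers $M\subset X$ by farthest-first traversal. Set $V=\emptyset$ and $\lambda=2^{-i}\Phi(M)$.
2. While some move lowers $H_\lambda$ by more than $\lambda/(2K)$, make that move.
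3. Halve $V$ until $|V|\le K-k$. Record $M+V$, padded arbitrarily to $K$ centers.

**Return** the recorded solution with the smallest $\Phi$.

---

**Theorem 4 (Constant-factor approximation).** Algorithm 1 runs in polynomial time and returns $K$ centers of cost at most $C(m)\,\mathrm{OPT}(K)$, where $C(m)$ depends only on $m$. The same holds in every metric space, given the pairwise distances of $X$.

Running local search on a surrogate objective is an established technique; see Cohen-Addad et al. (2022) for k-median. Our analysis adapts the test swaps of Arya et al. (2004) and Gupta and Tangwongsan (2008). It also adapts the interpolation between two solutions of Jain and Vazirani (2001), and the well-separated pairs of Fichtenberger et al. (2021). The new ingredients are the virtual centers and the choice of their price.

## 5 Conclusion

Splitting the fuzzy cost into a nearest-center term and a density correction answers both questions. The correction couples distant groups, which makes exact optimization hard even on the line. It can also be treated as a change of metric, and learning that metric gives a ratio independent of the dimension and of $K$.

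These results have limitations. The constant $C(m)$ is large, and we make no claim about practical performance. The reduction on the line uses numbers of polynomial bit length and exponential magnitude, so it does not exclude an approximation scheme there. Both reductions use a growing number of clusters.

A further question is whether fuzzy c-means with fixed $m$ has a polynomial-time approximation scheme for arbitrary $K$ and dimension. For k-means this is impossible unless P = NP (Awasthi et al., 2015).

## References

- D. Aloise, A. Deshpande, P. Hansen, P. Popat. NP-hardness of Euclidean sum-of-squares clustering. *Machine Learning* 75, 2009.
- V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, V. Pandit. Local search heuristics for k-median and facility location problems. *SIAM J. Comput.* 33, 2004.
- P. Awasthi, M. Charikar, R. Krishnaswamy, A. K. Sinop. The hardness of approximation of Euclidean k-means. *SoCG*, 2015.
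- R. Bellman. A note on cluster analysis and dynamic programming. *Math. Biosci.* 18, 1973.
- J. C. Bezdek. *Pattern Recognition with Fuzzy Objective Function Algorithms.* Plenum, 1981.
- J. Blömer, S. Brauer, K. Bujna. A theoretical analysis of the fuzzy K-means problem. *ICDM*, 2016.
- J. Blömer, S. Brauer, K. Bujna. A complexity theoretical study of fuzzy K-means. *ACM Trans. Algorithms* 16, 2020.
- S. Brauer. Complexity of single-swap heuristics for metric facility location and related problems. *Theoret. Comput. Sci.* 754, 2019.
- V. Cohen-Addad, A. Gupta, L. Hu, H. Oh, D. Saulpic. An improved local search algorithm for k-median. *SODA*, 2022.
- J. C. Dunn. A fuzzy relative of the ISODATA process and its use in detecting compact well-separated clusters. *J. Cybernetics* 3, 1973.
- H. Fichtenberger, S. Lattanzi, A. Norouzi-Fard, O. Svensson. Consistent k-clustering for general metrics. *SODA*, 2021.
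- M. R. Garey, D. S. Johnson. *Computers and Intractability.* Freeman, 1979.
- T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.* 38, 1985.
- A. Gupta, K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554, 2008.
- R. J. Hathaway, J. C. Bezdek. Optimization of clustering criteria by reformulation. *IEEE Trans. Fuzzy Systems* 3, 1995.
- K. Jain, V. V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM* 48, 2001.
- T. Kanungo, D. Mount, N. Netanyahu, C. Piatko, R. Silverman, A. Wu. A local search approximation algorithm for k-means clustering. *Comput. Geom.* 28, 2004.
- Q. Liu, J. Liu, M. Li, Y. Zhou. Approximation algorithms for fuzzy C-means problem based on seeding method. *Theoret. Comput. Sci.* 885, 2021.
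- M. Mahajan, P. Nimbhorkar, K. Varadarajan. The planar k-means problem is NP-hard. *Theoret. Comput. Sci.* 442, 2012.
- J. Renegar. On the computational complexity and geometry of the first-order theory of the reals. *J. Symbolic Comput.* 13, 1992.
- T. Ruan, S. Zhang. Towards understanding how attention mechanism works in deep learning. arXiv:2412.18288, 2024.
- C. Tosh, S. Dasgupta. Maximum likelihood estimation for mixtures of spherical Gaussians is NP-hard. *JMLR* 18, 2018.
- B. Zhang, M. Hsu, U. Dayal. K-harmonic means: a data clustering algorithm. HP Labs technical report, 1999.

# Appendices

## A Proofs of the limit properties and hardness

### Proof of Theorem 1

Put $\theta=a^\alpha\bar\mu$. By Assumption 3, each fixed power of $L/(\kappa\rho)$ below is absorbed by a small power of $a$. In particular, $\theta\le a^\gamma\le\kappa$. If a point has cost $\varphi=f(\mu+P)$, then
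$$|\partial\varphi/\partial\mu|=\beta\varphi^{1+\alpha/2}. \tag{4}$$

*Part 1.* The center $y_i$ gives cost $O(a^2)$. Since $\theta$ is small, an optimal center $c$ is within $O(a)$ of the group. For such $c$ the cost is
$$\sum_{x\in Z_i}|x-c|^2-\beta\mu\sum_{x\in Z_i}|x-c|^{2+\alpha}+O(a^2\theta^2).$$
Put $t=|c-y_i|$. The first sum equals $4a_i^2(1+\tau_i^2)+4t^2$, and the second is $Q_i+O(a^{1+\alpha}t)$. Moving $c$ away from $y_i$ therefore gains at most $\max_t\,(O(\theta at)-4t^2)=O(a^2\theta^2)$. This is $O(a^{2+\alpha+\gamma}/L)$.

*Part 2.* The centers $y_i\pm a_i\mathbf e$ give cost at most $4a_i^2\tau_i^2$. At an optimum, each point therefore has a center within $O(a\tau_i)$, and the two halves of the group use different centers. The other center and the background reduce a point's cost by a factor $1-O(\tau_i^\alpha)$. The squared distances from one half to its center sum to at least $2a_i^2\tau_i^2$. This proves the first claim. Applying (4) at the minimizers for $\mu$ and for $\mu'$ proves the second.

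*Part 3.* The placements above give $\mathrm{OPT}(K)\le4ka^2+O(L\kappa a^2)$. Take an optimal solution. Say that group $i$ *owns* the centers at distance less than $\rho$ from $y_i$. The other centers contribute mass at most $\bar\mu$ at each point of $Z_i$.

A group owning no center would cost at least $a^2\theta^{-\beta}$, which exceeds the upper bound. A group owning exactly one costs at least $4a^2(1-O(\kappa))$, so there are at most $k$ such groups. There are $2L-k$ centers in total. Hence exactly $k$ groups own one center, all the others own two, and every center is owned.

It follows that each one-center group costs $O(a^2)$, and each two-center group costs $O(L\kappa a^2)$. In the latter case each half needs its own nearby center. Thus every center is within $O(a)$ of its group.

For any solution with this property and allocation $\ell$, the external mass at each point of $Z_i$ is $\mu_i(\ell)+O(La\rho^{-\alpha-1})$. By (4), replacing it by $\mu_i(\ell)$ changes the total cost by
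$$O(L^2\rho^{-\alpha-1}a^{3+\alpha})=O(a^{2+\alpha+\gamma}).$$
Applied to the optimal solution, this gives the lower bound. Applied to the union of the minimizers defining $\mathcal E(\ell)$, it gives the upper bound. $\square$

### Proof of Theorem 2

Deciding whether a cubic graph on $L$ vertices has an independent set of size $k$ is NP-complete (Garey and Johnson, 1979). Let $y_i$ be the edge-incidence vector of vertex $i$. Adjacent vertices are at distance $2$, and other pairs are at distance $\sqrt6$.

Take $\rho=1$, $\kappa=c_0/L$, $a_i=a$ and $\tau_i=\tau\le a^\alpha$. Choose $1/a$ and $1/\tau$ to be polynomially bounded integers large enough for the assumptions to hold. All $Q_i$ equal one number $Q$ of order $a^{2+\alpha}$. The two-center groups together cost $O(a^{2+\alpha+\gamma})$.

Let $I$ be the set of the $k$ one-center groups, and let $e(I)$ count the edges inside $I$. Then
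$$\sum_{i\in I}\mu_i(\ell)=2k\big(3\cdot2^{-\alpha}+(L-4)6^{-\alpha/2}\big)-k(k-1)6^{-\alpha/2}-2\big(2^{-\alpha}-6^{-\alpha/2}\big)e(I).$$
By Theorem 1, there is an explicit number $B$ such that
$$\mathrm{OPT}(K)=B+2\beta Q\big(2^{-\alpha}-6^{-\alpha/2}\big)\min_{|I|=k}e(I)+O(a^{2+\alpha+\gamma}).$$
The cases $\min e(I)=0$ and $\min e(I)\ge1$ are separated by a gap of order $a^{2+\alpha}$. Since $\mathrm{OPT}(K)=O(La^2)$, the relative gap is inverse polynomial. Scaling by $1/(a\tau)$, with $\mathbf e$ a coordinate vector, makes the coordinates integers. $\square$

### Proof of Theorem 3

We reduce from PARTITION (Garey and Johnson, 1979). Given positive integers $p_1,\dots,p_N$ with sum $S$, put $q_j=p_j/S$. The minimum of $(\sum_jq_j\sigma_j)^2$ over $\sigma\in\{\pm1\}^N$ is either $0$ or at least $S^{-2}$. Deciding which case holds is NP-complete.

**Parameters.** Let $\zeta=c(NS)^{-2}$ for a small rational constant $c$. Choose the following positive rationals in order, each of polynomial bit length.

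- Choose $\Lambda\ge1/\zeta$ with $\Lambda$ and $\Lambda^\alpha$ integers. Put $t_j=\Lambda^j$ and $u_j=q_jt_j^{\alpha+1}$. Then $1\le u_1\le\dots\le u_N$.
- Choose $\kappa$ with $\kappa^{\alpha/2}\le\zeta$ and $\kappa\le\zeta u_N^{-\alpha}$.
- Choose $\delta$ so that the numbers $b_j=\delta u_j$ satisfy $b_N\le\kappa\zeta$ and $b_N^\alpha\le\zeta$.
- Choose $a$ satisfying $a^\gamma\le\zeta\kappa\delta$ and Assumption 3, with $L=2N$ and $\rho=b_1$.

The groups are indexed by $(j,\sigma)$ with $\sigma=\pm1$. They sit at $y_{j\sigma}=t_j+\sigma b_j$. Take $K=3N$, and choose rationals $\tau_{j\sigma}>0$ with
$$\tau_{j\sigma}^2=\kappa(2-\sigma q_j)+O(\kappa\zeta).$$

**Tuning the widths.** For $\ell=1,2$, define the reference masses
$$\mu^\ell_{j\sigma}=(3-\ell)(2b_j)^{-\alpha}+3\sum_{i\ne j}|y_{j\sigma}-t_i|^{-\alpha}.$$
For $i\ne j$, put
$$g_{ji}=\frac{\alpha\,\mathrm{sgn}(i-j)\,b_i}{|t_i-t_j|^{\alpha+1}}=\alpha\delta\big(q_i\mathbf 1_{i>j}+O(\zeta)\big). \tag{5}$$
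Let $c_\alpha=(2+\alpha)(1+\alpha)/2$, $\bar Q=4a^{2+\alpha}(1+2c_\alpha\kappa)$, and $h_i=\beta\bar Q\sum_{j\ne i}g_{ji}$. We choose a rational $a_{j\sigma}\in[a/2,2a]$ such that
$$e_1(Z_{j\sigma},\mu^1_{j\sigma})-e_2(Z_{j\sigma},\mu^2_{j\sigma})=4a^2+\sigma h_j+O(a^{2+\alpha+\gamma}). \tag{6}$$

By Theorem 1, the left side is $4a_{j\sigma}^2(1+O(\kappa\zeta))$. Also $h_j=O(\kappa\zeta a^2)$. Dilating a group by $t\ge1$ multiplies $e_\ell$ by a factor in $[1,t^2]$, so the left side is $O(a)$-Lipschitz in $a_{j\sigma}$. Bisection therefore finds a solution of (6), and $a_{j\sigma}=a(1+O(\kappa\zeta))$. In particular, Assumption 2 holds.

The bisection takes polynomial time. By (4), each mass can be replaced by an accurate rational approximation. Since $m$ is rational, an inequality $e_\ell\le z$ is then an existential sentence over the reals with boundedly many variables and polynomials, all of bounded degree. Such sentences are decidable in time polynomial in the bit length of their coefficients (Renegar, 1992).

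In the same way we can compute, to polynomially many bits,
$$B_0=4Na^2+\sum_{j,\sigma}e_2(Z_{j\sigma},\mu^2_{j\sigma}).$$
Expanding $(1+\tau)^{2+\alpha}+(1-\tau)^{2+\alpha}$ gives
$$Q_{j\sigma}=\bar Q-4c_\alpha\kappa a^{2+\alpha}\sigma q_j+O(\kappa\zeta a^{2+\alpha}). \tag{7}$$

**Balanced allocations.** Call an allocation *balanced* if, for every $j$, exactly one group $(j,\sigma_j)$ has a single center. The three centers near $t_i$ then have total displacement $-\sigma_ib_i$ from $t_i$. By Taylor expansion and $b_N\le\kappa\zeta$, the mass at either group near $t_j$ equals its reference mass plus
$$\sum_{i\ne j}g_{ji}\sigma_i+O(N\delta\kappa\zeta).$$

Put $J=4c_\alpha\kappa\delta a^{2+\alpha}$. The change of mass is $O(N\delta)$. By Part 2 of Theorem 1, it alters the cost of each two-center group by $O(N\zeta J)$. Part 1 and (6) now give
$$\mathcal E=B_0+\sum_j\sigma_jh_j-\beta\sum_jQ_{j\sigma_j}\sum_{i\ne j}g_{ji}\sigma_i+O(N^2\zeta J).$$
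Insert (7). The terms containing $\bar Q$ cancel $\sum_j\sigma_jh_j$. Using (5) and $\alpha\beta=2$, we obtain
$$\mathcal E=B_0+J\Big[\Big(\sum_jq_j\sigma_j\Big)^2-\sum_jq_j^2\Big]+O(N^2\zeta J). \tag{8}$$

**Unbalanced allocations.** Every allocation has exactly $N$ one-center groups. In an unbalanced one, both groups near some $t_j$ have a single center. We compare all masses with their reference values.

- A group in such a pair loses mass $(2b_j)^{-\alpha}$ from its partner. This adds at least $c'a^{2+\alpha}b_N^{-\alpha}$ to the cost, for a constant $c'>0$.
- Pairs in which both groups have two centers save $O(N\kappa a^{2+\alpha}b_1^{-\alpha})=O(N\zeta a^{2+\alpha}b_N^{-\alpha})$ in total.
- The masses from other pairs change by $O(N)$ at each group. These changes and the terms $h_j$ contribute $O(N^2a^{2+\alpha})$.

Since $b_N^{-\alpha}\ge1/\zeta$, the first effect dominates. Every unbalanced allocation therefore costs more than every balanced one.

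By Part 3 of Theorem 1, $\mathrm{OPT}(K)$ is the minimum of (8) over $\sigma$, up to an error $O(N^2\zeta J)$. For small $c$, the total error is below $J/(8S^2)$. Hence a rational threshold within $J/(8S^2)$ of
$$B_0+J\Big(\frac1{2S^2}-\sum_jq_j^2\Big)$$
separates the two cases of PARTITION. $\square$

## B Proof of the approximation guarantee

Moving a center to its nearest data point at most doubles its distance to every data point. Restricting centers to $X$ therefore costs at most a factor $4$. In this appendix, $\mathrm{OPT}$ denotes the restricted optimum. Put $\Gamma=(2\cdot3^\alpha)^\beta=9\cdot2^\beta$.

**Lemma 1 (Halving).** If $V'$ is obtained by halving $V$, then for all $x$ and $r\ge0$,
$$P_x(V,r)\le r^{-\alpha}+2\cdot3^\alpha P_x(V',r). \tag{9}$$
If $V_h$ is the result of $h$ halvings and $M\neq\emptyset$, then $|V_h|=\lfloor2^{-h}|V|\rfloor$ and $\Phi(M+V_h)\le\Gamma^hG(M,V)$.

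**Proof:** At most one point of $V\cap B(x,R)$ lacks a partner within distance $2R$. Indeed, if there were two, the first to be paired could have been paired with the other. Every remaining point belongs to a pair contained in $B(x,3R)$. Hence
$$|V\cap B(x,R)|\le1+2|V'\cap B(x,3R)|,$$
and (1) gives (9).

For $r=d(x,M)$ we have $r^{-\alpha}\le P_x(M,r)$, so (9) gives $G(M,V')\le\Gamma G(M,V)$. Finally, $\Phi(M+V)\le G(M,V)$ for every $V$. $\square$

**Lemma 2 (Approximate convexity).** For $1\le i\le j<K$,
$$\mathrm{OPT}(K-i)\le2\Gamma\Big(\mathrm{OPT}(K)+\frac ij\,\mathrm{OPT}(K-j)\Big).$$

**Proof:** If $i>j/2$, this follows from monotonicity. Otherwise, let $S$ and $T$ be optimal solutions of sizes $K$ and $K-j$. Match each $c\in T$ in turn to the nearest unmatched center $\nu(c)\in S$. Let $U$ consist of the $j$ centers of $S$ left unmatched. Halve $U$ to obtain $U'$, and put $S'=\nu(T)+U'$.

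Fix $x$ and put $r=d(x,U)$. Every point of $U$ was available when $c$ was matched, so
$$d(x,\nu(c))\le2d(x,c)+r.$$
If $d(x,T)\ge r$, this gives $P_x(S')\ge3^{-\alpha}P_x(T)$. Otherwise it gives $P_x(\nu(T))\ge(3r)^{-\alpha}$, and (9) applied to $U$ yields $P_x(S)\le2\cdot3^\alpha P_x(S')$. Summing over $x$,
$$\Phi(S')\le\Gamma\big(\Phi(S)+\Phi(T)\big).$$

Now delete the $\lceil j/2\rceil$ centers of $S-S'$ in random order. Since $f$ is convex, deleting a given center costs at least as much when fewer others remain. The expected increments are therefore nondecreasing. After $i$ deletions the expected cost is at most $\Phi(S)+(2i/j)\Phi(S')$. Since $2i/j\le1$, the claim follows. $\square$

Put $A=\mathrm{OPT}(K)>0$. Let $\Delta$ be the largest integer in $[0,K-1]$ with $\mathrm{OPT}(K-\Delta)\le4\Gamma A$. Then
$$j\le(\Delta+1)\,\mathrm{OPT}(K-j)/A\qquad(1\le j<K). \tag{10}$$
This is immediate for $j\le\Delta+1$. For larger $j$, apply Lemma 2 with $i=\Delta+1$.

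From now on, $k=K-\Delta$ and $\mathcal O$ is an optimal solution of size $k$. Thus $\Phi(\mathcal O)\le4\Gamma A$. Consider any $M,V$ with $|M|=k$, and write $G=G(M,V)$.

Let $\pi:\mathcal O\to M$ send each center to a nearest center of $M$. For $c\in M$, put $\mathrm{sep}(c)=d(c,M-c)$, which is infinite if $k=1$. Set $\eta=1/100$. Call $o\in\mathcal O$ *anchored* if it is the only preimage of $\pi(o)$ and
$$d(o,\pi(o))\le\eta\,\mathrm{sep}(\pi(o)).$$
Let $\mathcal B$ consist of the other centers of $\mathcal O$, and put $b=|\mathcal B|$.

For a data point $x$, write $r=d(x,M)$ and $s=d(x,\mathcal O)$. Fix nearest centers $c(x)\in M$ and $o(x)\in\mathcal O$. The triangle inequality gives
$$d(x,\pi(o))\le2d(x,o)+r\qquad(o\in\mathcal O). \tag{11}$$

**Lemma 3 (Few centers are unanchored).** Let $\varepsilon=2^{-\beta-2}/24$. There is a constant $C_1\ge1$ such that
$$b\le\varepsilon|V|+C_1(\Delta+1)(G+A)/A.$$

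**Proof:** Assume $b>\varepsilon|V|$. Exactly $b$ centers of $M$ are not images of anchored centers. Since $|M|=|\mathcal O|$, the centers with several preimages are no more numerous than those with none. So at least $b/2$ of these $b$ centers have at most one preimage. Call them *loose*.

Suppose $c(x)$ is loose. If $\pi(o(x))\ne c(x)$, then (11) gives $\mathrm{sep}(c(x))\le2(r+s)$. Otherwise $o(x)$ is the only preimage of $c(x)$ and is not anchored. In both cases,
$$\mathrm{sep}(c(x))\le(r+s)/\eta.$$

Join each center of $M$ to one nearest other center. Every subgraph of this graph has at most as many edges as vertices, so the graph is 3-colorable. Choose a set $D$ of loose centers of one color with $b/6\le|D|\le b$. Each center in $D$ has a nearest neighbor outside $D$. Hence $D\ne M$, and every $x$ satisfies
$$r':=d(x,M-D)\le(3/\eta)\max(r,s).$$

Put $W'=M+V+\mathcal B$. If $s\le r$, then (2) gives $P_x(W',r')\ge(\eta/3)^\alpha P_x(M+V,r)$. If $s>r$, represent each anchored $o$ by $\pi(o)$ and each other $o$ by itself. These are distinct elements of $W'$, and (11) gives $P_x(W',r')\ge(\eta/3)^\alpha P_x(\mathcal O)$. Therefore
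$$G(M-D,\;V+D+\mathcal B)\le(3/\eta)^2\big(G+\Phi(\mathcal O)\big).$$

The virtual multiset here has size at most $(\varepsilon^{-1}+2)b$. A constant number of halvings reduces its size to at most $b/12$. Lemma 1 then gives a nonempty solution with at most $k-b/12$ centers and cost $O(G+A)$. Now apply (10). $\square$

**Lemma 4 (Local optima).** Suppose that no move lowers $H_\lambda(M,V)$ by more than $\lambda/(2K)$. Then
$$\lambda|V|\le2^{\beta+2}G, \tag{12}$$
$$G\le C_2\Phi(\mathcal O)+6\lambda b+2\lambda. \tag{13}$$

**Proof:** Put $W=M+V$. For a data point $x$, write
$$P=P_x(W,r),\qquad g=f(P),\qquad \varphi=f(P_x(\mathcal O)).$$

*Step 1: deletions.* If $r=0$, deleting a virtual center does not affect $x$. If $r>0$, a virtual center contributes mass $w\le r^{-\alpha}$, while $c(x)$ contributes $r^{-\alpha}$. So $w\le P/2$, and convexity gives
$$f(P-w)-f(P)\le2^{\beta+1}(w/P)\,g.$$
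The $|V|$ single deletions therefore raise $G$ by at most $2^{\beta+1}G$ in total. By local optimality, each raises it by at least $\lambda/2$. This proves (12).

*Step 2: outnumbered centers.* Call $c\in M$ *outnumbered* if, for some $R_c\ge0$,
$$|\mathcal O\cap B(c,R_c)|\ge3\,|M\cap B(c,4R_c)|.$$
Let $E$ be the number of centers of $M$ with no preimage under $\pi$. Then
$$E=\sum_{c\in M}\big(|\pi^{-1}(c)|-1\big)_+\le b.$$

Select an outnumbered center with largest $R_c$, discard all outnumbered centers in $B(c,4R_c)$, and repeat. The selected balls $B(c,2R_c)$ are disjoint, and $\pi$ maps $\mathcal O\cap B(c,R_c)$ into $B(c,2R_c)$. Hence
$$E\ge\sum_{c\text{ selected}}\big(|\mathcal O\cap B(c,R_c)|-|M\cap B(c,2R_c)|\big)\ge2\sum_{c\text{ selected}}|M\cap B(c,4R_c)|.$$
So at most $E/2$ centers are outnumbered.

If $c(x)$ is not outnumbered and $R\ge r$, then
$$|\mathcal O\cap B(x,R)|\le|\mathcal O\cap B(c(x),2R)|\le3\,|M\cap B(x,9R)|.$$
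By (1), such a point $x$ satisfies
$$P_x(\mathcal O,t)\le3\cdot9^\alpha P_x(M,t)\qquad(t\ge r). \tag{14}$$

*Step 3: test moves.* If $o$ is the only preimage of $\pi(o)$ and $\pi(o)$ is not outnumbered, put $\psi(o)=\pi(o)$. At most $2E+E/2$ centers of $\mathcal O$ remain. At least $E/2$ centers of $M$ have no preimage and are not outnumbered. Define $\psi$ on the remaining centers by using each of these at most five times. In every case, $\psi(o)$ is not outnumbered and $\pi^{-1}(\psi(o))\subset\{o\}$.

For each $o\in\mathcal O$, test the swap that replaces $\psi(o)$ by $o$. If $o$ is anchored and $\psi(o)=\pi(o)$, call the swap *free* and leave $V$ unchanged. Otherwise, also insert $\psi(o)$ into $V$. There are at most $b+E/2\le2b$ non-free swaps.

For each $o\in\mathcal B$, also test the insertion of $o$ into $V$. Altogether there are at most $2K$ test moves, and their prices sum to at most $3\lambda b$.

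*Step 4: the effect on one point.* Fix $x$ with $r>0$, and put $w_o=d(x,o)^{-\alpha}$. Call $o$ *near* if $w_o\ge2r^{-\alpha}$. For the swap of $o$, write $c=\psi(o)$, and let $r_o$ be the new distance from $x$ to the real centers. There are three cases.

(a) *The center $o$ is near.* Then $r_o=d(x,o)<r$. The new mass is at least $P-r^{-\alpha}+w_o\ge P+w_o/2$.

(b) *The center $o$ is not near, and $c\ne c(x)$.* Then $r_o\le r$, so a non-free swap does not raise the cost of $x$. For a free swap, $\mathrm{sep}(c)\le2d(x,c)$, and hence $d(x,o)\le(1+2\eta)d(x,c)$. By convexity, the cost rises by at most
$$\frac{d(x,c)^{-\alpha}}{P}\big((1+2\eta)^2-1\big)g.$$
Free swaps remove distinct centers. These increases therefore sum to at most $((1+2\eta)^2-1)g$.

(c) *The center $o$ is not near, and $c=c(x)$.* This occurs at most five times. Either $o=o(x)$ or the center $\pi(o(x))$ survives. By (11), $r_o\le r+2s$.

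For a free swap we also have $d(x,o)\le(1+2\eta)\max(r,r_o)$. This is clear if $o$ is a nearest new center, and otherwise it follows from $\mathrm{sep}(c)\le r+r_o$. For either kind of swap, the new cost is therefore at most
$$(1+2\eta)^2f\big(P_x(W,r+2s)\big).$$
If $s\le\eta r$, this is at most $(1+2\eta)^4g$ by (2). If $s>\eta r$, it is $O(\varphi)$ by (14) and (2), because $c$ is not outnumbered and $r+2s\le(2+1/\eta)s$.

Insertions into $V$ never raise the cost of $x$. If $o\in\mathcal B$ is not near, its insertion adds mass $\min(w_o,r^{-\alpha})\ge w_o/2$.

Let $\mathcal O_x$ consist of the centers that are near or belong to $\mathcal B$. The function $w\mapsto f(P)-f(P+w)$ is concave and vanishes at $0$, so it is subadditive. Case (a) and the insertions together therefore gain at least
$$g-f\Big(P+\tfrac12\sum_{o\in\mathcal O_x}w_o\Big).$$

Each $o\notin\mathcal O_x$ is anchored and not near, so (11) gives $d(x,\pi(o))\le(2+2^{1/\alpha})d(x,o)$. Since $\pi$ is injective on anchored centers, $\sum_{o\notin\mathcal O_x}w_o=O(P)$. Thus $P+\frac12\sum_{\mathcal O_x}w_o$ is at least a constant times $P_x(\mathcal O)$, and the gain is at least $g-O(\varphi)$.

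For $\eta=1/100$,
$$\big((1+2\eta)^2-1\big)+5\big((1+2\eta)^4-1\big)<\tfrac12 .$$
Summed over all test moves, the change in the cost of $x$ is therefore at most $-g/2+O(\varphi)$.

The same bound holds if $r=0$. Then $g=0$, and only the at most five swaps removing $c(x)$ can raise the cost. The argument in (c) bounds each new cost by $O(\varphi)$.

*Step 5: summation.* Each of the at most $2K$ test moves changes $H_\lambda$ by at least $-\lambda/(2K)$. Hence
$$-\lambda\le-G/2+O(\Phi(\mathcal O))+3\lambda b,$$
which is (13). $\square$

### Proof of Theorem 4

*Running time.* Each run starts with $H_\lambda=2^i\lambda$, so it makes at most $2^{i+1}K=O(n^{m+2})$ moves. Thus $|V|$ and the number of available moves remain polynomial.

Exact arithmetic is not needed. Evaluating $H_\lambda$ within $\lambda/(20K)$ lets us accept only improvements of at least $\lambda/(4K)$, and stop only when none exceeds $\lambda/(2K)$. Comparing the recorded solutions up to a factor $2$ only changes $C(m)$.

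*A suitable price is tried.* Take $k=K-\Delta$ and
$$\lambda_*=\frac{A}{24C_1(\Delta+1)}.$$
Farthest-first traversal gives centers $M_0$ whose covering radius is at most twice the optimal $k$-center radius $r_*$ (Gonzalez, 1985). Since $\mathrm{OPT}(k)\ge k^{-\beta}r_*^2$,
$$\lambda_*\le A\le\Phi(M_0)\le4nk^\beta\,\mathrm{OPT}(k)=O(n^{m+1}\lambda_*).$$
For large $C_*$, some run therefore uses this $k$ and a price $\lambda\in(\lambda_*/2,\lambda_*]$.

*The cost of that run.* At the end of its local search, Lemma 3 and (12) give
$$6\lambda b\le G/4+(G+A)/4.$$
Substituting this into (13), and using $\Phi(\mathcal O)\le4\Gamma A$ and $\lambda\le A$, we obtain $G=O(A)$.

By (12) and $\lambda>\lambda_*/2$, it follows that $|V|\le C_3(\Delta+1)$ for a constant $C_3$. Choose a constant $h$ with $2^h>C_3$. After at most $h$ halvings, at most $\Delta=K-k$ virtual centers remain. By Lemma 1, the recorded solution costs at most $\Gamma^hG=O(A)$, and padding cannot raise its cost.

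The proof used only the metric axioms, so it applies in every metric space. $\square$
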